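# Exact Risk and Instance Optimality of Directional Best Subset Selection in High Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the first-order behavior of best subset selection, and of the equivalent sparse generalized eigenvalue problem, under well-conditioned Gaussian designs. The subset size $k$ satisfies $k=o(p)$ and $k\log(p/k)=O(n)$. We first identify all the in-sample and out-of-sample distributions that a $k$-sparse direction can produce in a multi-index model. They are described by a single entropy inequality. For the linear model we then obtain explicit formulas for the training error, the risk and the direction of the best subset, for every coefficient vector. Under an isotropic design, best subset selection with a penalized choice of size is shown to match every equivariant estimator, signal by signal. A central limit theorem gives the exact inflation of the variance caused by the search.

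**Keywords:** Best subset selection, generalized eigenvalue problem, exact asymptotics, projection pursuit, instance optimality, central limit theorem.

**JEL Codes:** C13, C52, C55

## 1 Introduction

This paper computes the error of two equivalent estimators. Given $Y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$, the first is *best subset selection*,

$$\hat\beta\in\operatorname*{argmin}_{\|b\|_0\le k}\|Y-Xb\|_2^2 .\tag{1.1}$$

The second maximizes a sparse Rayleigh quotient,

$$\hat\phi\in\operatorname*{argmax}_{\|\phi\|_0\le k}\frac{\phi^\top X^\top YY^\top X\phi}{\|Y\|_2^2\,\phi^\top X^\top X\phi}.\tag{1.2}$$

Sauvenier and Van Bellegem [2023] introduced (1.2) as *directional best subset selection* and proved that $\hat\phi$ is collinear with $\hat\beta$. They studied its rate of convergence, and their simulations show a change of behavior near a signal-to-noise ratio (SNR) of two.

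Rates cannot explain such a change. Nor can they decide whether best subset selection is better than the lasso, a question on which Bertsimas, King, and Mazumder [2016] and Hastie, Tibshirani, and Tibshirani [2020] reach different conclusions. Both questions require the risk itself, at a given signal. For the lasso it is known [Bayati and Montanari, 2012; Celentano, Montanari, and Wei, 2023], through arguments that use convexity. For (1.1), the available results are bounds up to constants [Raskutti, Wainwright, and Yu, 2011] and nonrigorous replica calculations [Rangan, Fletcher, and Goyal, 2012].

We show that the risk is an explicit function of the *population* sparse generalized eigenvalues. Let $\lambda_j$ be the largest population value of the quotient in (1.2) over $j$-sparse directions. Put $\sigma_j^2=(1-\lambda_j)\operatorname{Var}(Y_1)$ and $\ell=2\log(p/k)/n$. If $j$ minimizes $\log\sigma_j^2+j\ell$ over $\{0,\dots,k\}$, then

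$$\text{training error}\approx\sigma_j^2\,e^{-(k-j)\ell},\qquad \text{prediction error}\approx\sigma_j^2\big(2-e^{-(k-j)\ell}\big).$$

Thus the estimator spends $j$ variables on a best population model and the other $k-j$ on fitting noise. Theorem 2 proves this for every coefficient vector, sparse or not.

The mechanism is not specific to least squares. Theorem 1 describes every distribution that can be produced by searching over sparse directions, for an arbitrary link and a vector response. It therefore gives the limit of $l_0$-constrained problems with nonconvex losses as well.

Theorem 3 settles the comparison with other estimators to first order under an isotropic design. Best subset selection with a penalized choice of size is as good as any estimator that treats the covariates symmetrically, up to an arbitrarily small relative increase in the sample size. When $p/n\to\infty$ and $\log p=o(n)$, this holds at every signal of bounded SNR.

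Table 1 places these results among the closest earlier ones.

| | Estimator | Signals | Result |
|---|---|---|---|
| Raskutti et al. [2011] | best subset | worst case | order of the risk |
| Fan, Shao, and Zhou [2018] | best subset, small $k$ | $\beta=0$ | law of the in-sample fit |
| Gamarnik and Zadik [2022] | binary least squares | binary | in-sample fit |
| Reeves, Xu, and Zadik [2019] | Bayes rule | binary | exact threshold |
| Luneau, Barbier, and Macris [2020] | Bayes rule | finitely many amplitudes | exact risk |
| Guo, Ghosh, Weng, and Maleki [2024] | based on the lasso | worst case | minimax constant |
| This paper | best subset | arbitrary | exact fit, risk and direction |

Table 1

The criterion $\log\sigma_j^2+j\ell$ has a Bayesian counterpart in Luneau et al. [2020], who assume an isotropic design and a sparsity above $p^{8/9}$. Theorem 1 belongs to the theory of projection pursuit [Diaconis and Freedman, 1984]. Bickel, Kur, and Nadler [2018] treat sparse projections when $k\log p=o(n)$. Montanari and Zhou [2022, 2024] give outer bounds, and inner bounds by stochastic control, for dense projections with $p$ proportional to $n$. In our regime the two bounds coincide.

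The proofs borrow three ideas. The encoding in Lemma 1 is in the spirit of Kleitman and Winston [1982]. The blockwise greedy selection is that of the sparse regression codes of Venkataramanan, Sarkar, and Tatikonda [2014], which we steer with the drift of Föllmer [1985]. The lower bound uses the planting argument, as in Mossel, Niles-Weed, Sohn, Sun, and Zadik [2023].

Section 2 sets out the model and Section 3 identifies the attainable distributions. Section 4 treats the risk, the optimality and the limit law of the estimator. Section 5 compares the formulas with published simulations, and Section 6 concludes. All proofs are in the Appendix.

## 2 Structural Model

The rows of $(X,Y)$ are independent copies of $(x,y)$, where $x\sim\mathcal N(0,\Sigma)$. Every quantity may depend on $n$ unless it is called fixed. Rescaling the covariates does not change the fitted values in (1.1), so we take $\Sigma$ with unit diagonal. Let $\kappa<\infty$ be its condition number, let $k\ge1$, and put

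$$\Lambda=\log(p/k),\qquad \ell=2\Lambda/n,\qquad \rho=k\ell .$$

**Assumption 1** *As $n\to\infty$, we have $\Lambda\to\infty$, $\ell\to0$, $\rho=O(1)$ and $\log\kappa=o(\Lambda)$.*

This covers the usual regime $\rho\to0$ and the critical regime where $\rho$ is of order one. Some restriction on $\Sigma$ is needed, since duplicating the covariates increases $p$ without changing the fit.

**Assumption 2** *(Index model) The response $y$ lies in $\mathbb R^q$ and $\mathbb E\|y\|_2^2=O(1)$. For some subspace $\mathcal V\subset\mathbb R^p$ of dimension at most $d$, $y$ is independent of $x$ given $(x^\top v)_{v\in\mathcal V}$. The integers $q,d\ge1$ are fixed.*

**Assumption 3** *(Linear model) $Y=X\beta+U$, where $U\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$, $\sigma>0$, and $\beta\in\mathbb R^p$ is arbitrary.*

Write $\langle a,b\rangle_\Sigma=a^\top\Sigma b$. Orthogonality in $\mathbb R^p$ always refers to this inner product. Let $H_S$ be the space of vectors supported in $S$, and $\Pi_S$ the orthogonal projector onto it. In the linear model, define

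$$\sigma_S^2=\sigma^2+\|\beta-\Pi_S\beta\|_\Sigma^2,\qquad \sigma_j^2=\min_{|S|\le j}\sigma_S^2,\qquad \lambda(\phi)=\frac{(\mathbb E\,y\,x^\top\phi)^2}{\mathbb Ey^2\,\|\phi\|_\Sigma^2}.$$

Let $\lambda_j$ be the maximum of $\lambda(\phi)$ over $\|\phi\|_0\le j$, with $\lambda_0=0$. Then $\sigma_j^2=(1-\lambda_j)\mathbb Ey^2$.

## 3 Identification of the attainable projections

For a direction $\phi$, let $P_\phi$ be the law of $(y,x^\top\phi)$ and $\hat P_\phi$ its empirical counterpart. The pairs that a search over sparse directions can produce form the random set

$$\hat{\mathcal P}=\{(\hat P_\phi,P_\phi):\ \|\phi\|_0\le k,\ \|\phi\|_\Sigma=1\}.$$

Let $\gamma=\mathcal N(0,1)$, and let $G\sim\gamma$ be independent of $(x,y)$. For a real random variable $G'$ defined jointly with $(x,y)$, put

$$\mathcal I(G')=\mathbb E\,\mathrm{KL}\big(\mathcal L(G'\mid x,y)\,\big\|\,\gamma\big).$$

**Definition 1** *Let $\mathcal P$ be the deterministic set of pairs*

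$$\big(\mathcal L(y,\,x^\top a+\tau G'),\ \mathcal L(y,\,x^\top a+\tau G)\big)$$

*such that $\tau\ge0$, $\|a\|_\Sigma^2+\tau^2=1$ and*

$$\|a\|_0\,\Lambda+n\,\mathcal I(G')\le k\Lambda .\tag{3.1}$$

The distance between two laws is the infimum of $\mathbb E\min(1,\|Z-Z'\|_2)$ over their couplings. It metrizes weak convergence. For pairs of laws we add the two distances.

**Theorem 1** *Under Assumptions 1 and 2, and if $\kappa=o(k)$, the Hausdorff distance between $\hat{\mathcal P}$ and $\mathcal P$ tends to zero in probability.*

Inequality (3.1) is a budget of $k\Lambda$ nats. Each variable used for its population effect costs $\Lambda$. The rest pays for a component that is pure noise out of sample, but whose in-sample law can be chosen freely at the price of its relative entropy.

**Corollary 1** *Let the assumptions of Theorem 1 hold.*

*(i) The set of empirical laws of $x^\top\phi$, over $\|\phi\|_0\le k$ and $\|\phi\|_\Sigma=1$, is within $o_p(1)$ of $\{\mu:\mathrm{KL}(\mu\|\gamma)\le\rho/2\}$ in Hausdorff distance.*

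*(ii) For a fixed bounded Lipschitz loss $\psi$, the minimum of $n^{-1}\sum_i\psi(y_i,x_i^\top\phi)$ over these directions equals*

$$\inf_{\substack{\|a\|_0\le k\\ \|a\|_\Sigma^2+\tau^2=1}}\ \sup_{\theta>0}\ -\frac1\theta\Big\{\mathbb E\log\mathbb E_G\,e^{-\theta\psi(y,\,x^\top a+\tau G)}+\frac{(k-\|a\|_0)\ell}{2}\Big\}+o_p(1).$$

## 4 Estimation under a sparsity constraint

### 4.1 Exact risk of the best subset

For least squares we can be more precise than Theorem 1, with remainders that remain informative when $\rho\to0$. Define

$$F(j)=\log(\sigma_j^2/\sigma^2)+j\ell,\qquad F_*=\min_{0\le j\le k}F(j),\qquad \Delta=\rho+1-\sigma^2/\sigma_k^2 .$$

The scale $\Delta$ is bounded, and it equals $\rho$ when $\beta$ is $k$-sparse. Let $\hat S$ be the support of $\hat\beta$.

**Theorem 2** *Under Assumptions 1 and 3, there is a random $\hat\jmath\in\{0,\dots,k\}$ such that*

$$F(\hat\jmath)=F_*+o_p(\Delta),\qquad \sigma_{\hat S}^2=\sigma_{\hat\jmath}^2\,\big(1+o_p(\Delta)\big),\tag{4.1}$$

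$$\frac{\|Y-X\hat\beta\|_2^2}{\|U\|_2^2}=\frac{\sigma_{\hat\jmath}^2}{\sigma^2}\Big(e^{-(k-\hat\jmath)\ell}+o_p(\Delta)\Big),\tag{4.2}$$

$$\sigma^2+\|\hat\beta-\beta\|_\Sigma^2=\sigma_{\hat\jmath}^2\Big(2-e^{-(k-\hat\jmath)\ell}+o_p(\Delta)\Big),\tag{4.3}$$

$$|\langle\hat\beta-\Pi_{\hat S}\beta,\ \beta\rangle_\Sigma|\le o_p(\sqrt\rho)\,\sigma_{\hat\jmath}\,\|\beta\|_\Sigma .\tag{4.4}$$

The randomness of $\hat\jmath$ matters only when $F$ has near ties. Suppose that $\Delta=O(\rho)$ and that a minimizer $j_*$ is separated, in the sense that $(F(j)-F_*)/\rho$ stays away from zero on $|j-j_*|\ge ck$ for each fixed $c>0$. Then $\hat\jmath$ may be replaced by $j_*$ throughout.

By (4.2) and (4.3), $\sigma_{\hat\jmath}^2$ is asymptotically the arithmetic mean of the training and prediction errors. For the Rayleigh quotient the mean is geometric.

**Corollary 2** *Let $\hat\lambda$ be the maximum in (1.2). Under the assumptions of Theorem 2,*

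$$1-\hat\lambda=\min_{0\le j\le k}(1-\lambda_j)e^{-(k-j)\ell}+o_p(1),\qquad \hat\lambda\cdot\lambda(\hat\phi)=\lambda_{\hat\jmath}^2+o_p(1).$$

*The first identity also holds when $y\in\mathbb R^q$, $q$ is fixed and $(x,y)$ is a centered nondegenerate Gaussian vector. In that case $\hat\lambda$ and $\lambda_j$ are the largest sample and population squared canonical correlations between $y$ and at most $k$, respectively $j$, covariates.*

The squared cosine between $\hat\phi$ and $\beta$ is $\lambda(\hat\phi)/\lambda(\beta)$. Corollary 2 thus gives the angle between the estimated and true directions whenever $\rho$ and the SNR stay away from zero.

**Corollary 3** *Under the assumptions of Theorem 2, if $\|\beta\|_0\le s\le k$, then*

$$\|\hat\beta-\beta\|_\Sigma^2/\sigma^2\le 2e^{s\ell}-e^{-(k-s)\ell}-1+o_p(\rho).$$

*When $\Sigma=I$, equality holds for some sequence of $s$-sparse vectors.*

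For $\rho\to0$ and $k$ of order $s$, the worst-case loss is therefore $2\sigma^2(s+k)\log(p/s)/n$. The minimax value is $2\sigma^2s\log(p/s)/n$ [Guo et al., 2024]. A subset size fixed at or above the true sparsity loses a factor of at least two.

### 4.2 Optimality at every signal

A penalized choice of size removes this loss. Fix $\varepsilon\in(0,1/2)$ and let $\mathrm{RSS}_S$ be the residual sum of squares of the regression on $S$. Let $\check\beta$ be the least squares estimator on

$$\check S\in\operatorname*{argmin}_{|S|\le k}\big\{\log\mathrm{RSS}_S+(1+\varepsilon)\ell\,|S|\big\}.$$

This criterion is close to the extended BIC of Chen and Chen [2008]. For $t>0$, let $j(t)$ be the smallest minimizer over $0\le j\le p$ of $F_t(j)=\log(\sigma_j^2/\sigma^2)+tj\ell$. Put

$$R(t)=\sigma_{j(t)}^2-\sigma^2,$$

which is nondecreasing in $t$.

**Definition 2** *An estimator is equivariant if $\tilde\beta(XO^\top,Y)=O\tilde\beta(X,Y)$ for every signed permutation matrix $O$. For a randomized estimator the equality is in law.*

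The lasso, ridge regression, forward selection and iterative hard thresholding are equivariant. So is the Bayes rule of an oracle who knows $\sigma$ and all the values $|\beta_i|$, but not their positions and signs.

**Theorem 3** *Let Assumptions 1 and 3 hold, and suppose that $F_*\le\rho/2$.*

*(i) $\|\check\beta-\beta\|_\Sigma^2\le R(1+2\varepsilon)+o_p(\sigma^2\rho)$.*

*(ii) If $\Sigma=I$, every equivariant estimator satisfies $\|\tilde\beta-\beta\|_2^2\ge R(1-\varepsilon)-o_p(\sigma^2\rho)$.*

Multiplying $n$ by a constant divides $\ell$ by that constant. Hence $\check\beta$ with $n(1+2\varepsilon)/(1-\varepsilon)$ observations is, to first order, at least as accurate as any equivariant estimator with $n$ observations. For this comparison the condition on $F_*$ is imposed at the larger sample size.

That condition only asks that the search range $k$ be large enough. It holds for all $(k/2)$-sparse vectors. If $p/n\to\infty$ and $\log p=o(n)$, it holds for *every* $\beta$ of bounded SNR, on taking $k=\lceil Cn/\log(p/n)\rceil$ with $C$ large. In this regime, any advantage of shrinkage over tuned subset selection is of lower order.

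### 4.3 Central Limit Theorem

**Theorem 4** *Under Assumptions 1 and 3, let $w$ be deterministic, with $\|w\|_\Sigma=1$ and $\mathbb P(\operatorname{supp}w\subset\hat S)\to1$. Put $\hat\sigma^2=\|Y-X\hat\beta\|_2^2/n$. Then*

$$\frac{\sqrt n\,\langle w,\hat\beta-\beta\rangle_\Sigma}{\hat\sigma\,\sqrt{2e^{(k-\hat\jmath)\ell}-1}}\ \xrightarrow{d}\ \mathcal N(0,1).$$

The limit is centered even when $\hat\beta$ is inconsistent, but the usual variance is too small by the factor $2e^{(k-\hat\jmath)\ell}-1$. By (4.1), the condition on $w$ holds if $\beta$ is $k$-sparse and $\lambda_{\min}(\Sigma)\beta_i^2\ge2\sigma^2(e^\rho-1)$ on the support of $w$.

## 5 Comparison with Monte Carlo evidence

The first scenario of Sauvenier and Van Bellegem [2023] has $\Sigma=I$ and $s$ equal coefficients. There $F$ is concave on $\{0,\dots,s\}$ and increasing afterwards. Its minimizer jumps from $0$ to $s$ when the SNR crosses $e^{s\ell}-1$. Below this level, in the critical regime, the estimated direction is asymptotically orthogonal to the true one.

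For their values $n=100$, $p=1000$, $s=10$ and $k=12$, the level is $1.4$. It is $1.9$ if $s\Lambda$ is replaced by the asymptotically equivalent $\log\binom ps$. They observe the change near $2$. At SNR $0.05$, $1$ and $6$, formula (4.3) gives relative risks $14.7$, $2.3$ and $0.03$, against the $15.9$, $1.6$ and $0.11$ they report for their algorithm.

This comparison is only indicative. Their algorithm approximates (1.2), $\Lambda$ is only about $4.4$, and we have run no new simulations.

## 6 Conclusion

The population sparse generalized eigenvalues determine the fit, the risk and the direction of the best subset. The same quantities determine the smallest error available to an equivariant estimator under an isotropic design, and penalized subset selection attains it.

The results are of first order, and we give no rate for the remainders. They do not cover non-Gaussian designs, designs with strong factors, or subsets of size proportional to $p$. They concern the exact solution of (1.1) and make no claim about its computational cost.

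## A Appendix

Assumption 1 holds throughout. We write "w.h.p." for "with probability tending to one". Inside such a statement, each $o(\cdot)$ is deterministic and uniform over the sets concerned. Note that $n\rho=2k\Lambda$, so $k=o(n\rho)=o(n)$.

### A.1 Lemmas

Let $\mathcal H$ be an $m$-dimensional space of centered jointly Gaussian variables. For $f\in\mathcal H$, let $f^{(n)}$ be the vector of its $n$ sample values. Put

$$\omega(\mathcal H)=\sup\big\{\big|\|f^{(n)}\|_2/\sqrt n-1\big|:\ \mathbb Ef^2=1\big\}.$$

By Corollary 5.35 of Vershynin [2012],

$$\mathbb P\big(\sqrt n\,\omega(\mathcal H)>\sqrt m+z\big)\le2e^{-z^2/2}.\tag{A.1}$$

Sample and population inner products of unit elements of $\mathcal H$ differ by at most $2\omega+\omega^2$. For $N$ spaces of dimension $O(k)$, a union bound gives, w.h.p.,

$$\max\omega=O(\sqrt\rho)\ \text{ if }\log N=O(k\Lambda),\qquad \max\omega=o(\sqrt\rho)\ \text{ if }\log N=o(k\Lambda).\tag{A.2}$$

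The first lemma assigns to each subset a *core*. The core carries the population effect of the subset, and there are few possible cores.

**Lemma 1** *Let $\dim\mathcal V\le d$. There is a map $S\mapsto A(S)\subset S$, defined for $|S|\le k$ and taking $e^{o(k\Lambda)}$ values, such that*

$$\sum_{|S|\le k}e^{-|S\setminus A(S)|\Lambda}\le e^{o(k\Lambda)}.\tag{A.3}$$

*Moreover, if $w\in H_S$ is orthogonal to $H_{A(S)}$, its projection on $\mathcal V+H_{A(S)}$ has norm at most $\sqrt{d/\Lambda}\,\|w\|_\Sigma$.*

*Proof.* Let $L=\lceil\kappa\Lambda\rceil$, so that $\log L=o(\Lambda)$. For a set $A$, let $(\theta_m)$ be an orthonormal basis of the orthogonal complement of $H_A$ in $\mathcal V+H_A$. It has at most $d$ elements. Give index $i$ the weight $g_A(i)=\sum_m(\Sigma\theta_m)_i^2$. The weights vanish on $A$ and sum to at most $d\lambda_{\max}(\Sigma)$. Rank the indices outside $A$ by decreasing weight, breaking ties by index.

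Given $S$, start from $A=\emptyset$. Suppose that, for some $a\ge1$, at least $a$ elements of $S\setminus A$ have rank at most $La$. Take the smallest such $a$, add the first $a$ of these elements to $A$, recompute the ranking and repeat. When no such $a$ exists, stop and set $A(S)=A$.

The output is determined by the successive values $a_1,a_2,\dots$ and the ranks chosen at each step. There are $2^k$ sequences of positive integers with sum at most $k$. For each of them there are at most $\prod_t\binom{La_t}{a_t}\le(eL)^k$ choices of ranks. So there are at most $(2eL)^k$ cores. Since $\binom pm\le e^{m\Lambda+k}$ for $m\le k$, each core contributes at most $(k+1)e^k$ to the sum in (A.3). This proves (A.3).

At termination, the $a$-th element of $S\setminus A$ has rank above $La$. Its weight is thus at most the average of the weights with ranks in $(L(a-1),La]$. Summing over $a$ gives $\sum_{i\in S}g_A(i)\le d\lambda_{\max}(\Sigma)/L$. The squared norm of the projection of $w$ is then

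$$\sum_m(w^\top\Sigma\theta_m)^2\le\|w\|_2^2\sum_{i\in S}g_A(i)\le\frac{d\kappa}{L}\|w\|_\Sigma^2 .\qquad\square$$

The next lemma extracts a large reserve of nearly independent covariates. It uses the paving theorem of Marcus, Spielman, and Srivastava [2015, Theorem 6.1]: for a symmetric matrix $M$ with zero diagonal and $\epsilon\in(0,1)$, the indices can be partitioned into at most $C\epsilon^{-4}$ sets $J$ with $\|M_{JJ}\|_{\rm spec}\le\epsilon\|M\|_{\rm spec}$, where $C$ is universal.

**Lemma 2** *Let $(\theta_m)$ be an orthonormal family of at most $d$ vectors, with $d$ fixed. Put $g=(x^\top\theta_m)_m$ and $\delta=1/\Lambda$. There is a set $J$ with $\log(|J|/k)=(1-o(1))\Lambda$ and $\|\Sigma_{JJ}-I\|_{\rm spec}\le\delta$ such that, on an enlarged probability space,*

$$x_J=\sqrt{1-\delta}\,z+\Gamma g+x'.$$

*Here $z\sim\mathcal N(0,I)$, $\|\Gamma\|_F^2\le\delta$, and $x'$ is centered Gaussian with covariance at most $2\delta I$. If $y'$ is independent of $x$ given $g$, then $z$, $x'$ and $(g,y')$ are independent.*

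*Proof.* We have $\lambda_{\max}(\Sigma)\le\kappa$. Paving $\Sigma-I$ with $\epsilon=\delta/(2\kappa)$ gives a set $J_0$ with $|J_0|\ge p\epsilon^4/C$ and $\|\Sigma_{J_0J_0}-I\|_{\rm spec}\le\delta/2$.

The matrix with columns $\Sigma\theta_m$ has squared Frobenius norm at most $d\kappa$. Let $J$ consist of the $\lfloor\delta|J_0|/(2d\kappa)\rfloor$ indices of $J_0$ where its rows are shortest, and let $\Gamma$ consist of these rows. Then $\|\Gamma\|_F^2\le\delta/2$ and $\log(p/|J|)=o(\Lambda)$.

The vector $x_J-\Gamma g$ is independent of $(g,y')$. Its covariance lies between $(1-\delta)I$ and $(1+\delta)I$. With independent auxiliary randomness it therefore splits as $\sqrt{1-\delta}\,z+x'$. $\square$

We write $Z$ and $X'$ for the sample matrices of $z$ and $x'$.

**Lemma 3** *Let $f\in\mathbb R^n$ be a unit vector and $\log B=(1-o(1))\Lambda$. Among $B$ independent $\mathcal N(0,I_n)$ vectors, the one with the largest inner product with $f$ equals $Mf+Z^\perp$. Here $Z^\perp\sim\mathcal N(0,I-ff^\top)$ is independent of $M$, and $\mathbb E(M-\sqrt{2\Lambda})^2=o(\Lambda)$.*

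*Proof.* The choice depends only on the components along $f$, which are independent of the other components. The maximum of $B$ standard normals has mean $(1+o(1))\sqrt{2\log B}$ and variance at most one. $\square$

### A.2 Proof of Theorem 1

Fix $\varepsilon\in(0,1)$. Constants $C$ do not depend on $\varepsilon$ or $n$. By (A.2), w.h.p.,

$$\|Xv\|_2\le C\sqrt n\,\|v\|_\Sigma\quad\text{for all }v\in\mathcal V+H_S,\ |S|\le k.\tag{A.4}$$

#### A.2.1 Every element of $\hat{\mathcal P}$ is close to $\mathcal P$

For each core $A$, fix an $\varepsilon$-net of the unit ball of $H_A$. For each $S$, let $W_S$ be the orthogonal complement of $\mathcal V+H_{A(S)}$ in $\mathcal V+H_S$, and fix an $\varepsilon$-net of its unit sphere. Each net has at most $(3/\varepsilon)^k=e^{o(n)}$ points.

Let $\phi$ be a unit vector with support $S$. Put $A=A(S)$, $a=\Pi_A\phi$ and $\tau=\|\phi-a\|_\Sigma$, so that $\|a\|_\Sigma^2+\tau^2=1$. By Lemma 1, $\phi-a$ is within $o(1)$ of $W_S$. Hence there are net points $a',w$ with

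$$\|a-a'\|_\Sigma\le\varepsilon,\qquad\|\phi-a'-\tau w\|_\Sigma\le3\varepsilon .$$

(If $W_S=\{0\}$, then $\tau=o(1)$. In that case omit $w$ below and take $G'=G$.)

The variable $x^\top w$ is standard normal and independent of $(y,x^\top a')$. So $P_\phi$ is within $C\varepsilon$ of $\mathcal L(y,x^\top a+\tau G)$. By (A.4), $\hat P_\phi$ is within $C\varepsilon$ of the empirical law of $(y,x^\top a'+\tau x^\top w)$.

Partition the ball of radius $1/\varepsilon$ in $\mathbb R^{q+1}$ into finitely many cells of diameter at most $\varepsilon$, and add its complement as one more cell. Do the same in $\mathbb R$, with cells of positive $\gamma$-measure. Let $\pi$ be the law of the cell of $(y,x^\top a')$. Let $\hat\pi$ be the joint empirical law of this cell and the cell of $x^\top w$, with first marginal $\hat\pi_1$.

By the method of types, an empirical law on $N$ cells has relative entropy above $t$ from the true law with probability at most $(n+1)^Ne^{-nt}$. A union bound with (A.3) gives, w.h.p. and for all $S,a',w$,

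$$\mathrm{KL}(\hat\pi\,\|\,\pi\otimes\gamma)\le|S\setminus A|\,\ell/2+o(1),\qquad \mathrm{KL}(\hat\pi_1\|\pi)=o(1).$$

The second bound holds because there are only $e^{o(n)}$ points $a'$.

Define $G'$ as follows. Given the cell $c$ of $(y,x^\top a')$, draw a cell from $\hat\pi(\cdot\mid c)$, and then draw $G'$ from $\gamma$ conditioned on that cell. If $\hat\pi_1(c)=0$, draw $G'$ from $\gamma$. Each conditional relative entropy is bounded by a constant depending only on $\varepsilon$, and $\hat\pi_1-\pi\to0$ in total variation. The chain rule therefore gives

$$I:=\mathcal I(G')\le I_0+o(1),\qquad I_0:=(k-\|a\|_0)\ell/2 .$$

The cells of $((y,x^\top a'),G')$ have a law within $o(1)$ of $\hat\pi$. The unbounded cells have $\hat\pi$-mass at most $C\varepsilon$, by Chebyshev's inequality and (A.4). Hence $\hat P_\phi$ is within $C\varepsilon$ of $\mathcal L(y,x^\top a+\tau G')$.

If $I>I_0$, replace $G'$ by $G$ with probability $1-I_0/I$. By convexity, (3.1) then holds. By Pinsker's inequality, the law moves by at most $(1-I_0/I)\sqrt{I/2}\le\sqrt{I-I_0}=o(1)$ in total variation.

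#### A.2.2 Every element of $\mathcal P$ is close to $\hat{\mathcal P}$

The entropy inequality gives $\mathbb EG'^2\le4\mathcal I(G')+2\log2$. The laws in $\mathcal P$ thus have bounded second moments, so $\mathcal P$ has an $\varepsilon$-net of bounded size. It suffices to approximate one deterministic sequence of triples $(a,\tau,G')$.

*Step 1: a drift representation.* We use the following theorem of Föllmer [1985]; see also Lehec [2013]. Consider a Brownian bridge on $[0,1]$ from $0$ to an endpoint of law $\mu$, where $\mathrm{KL}(\mu\|\gamma)<\infty$. In its own filtration it decomposes as $W_t+\int_0^tv_r\,dr$, where $W$ is a Brownian motion, $v$ is adapted and $\mathbb E\int_0^1v_r^2\,dr=2\,\mathrm{KL}(\mu\|\gamma)$.

Applied conditionally on $(x,y)$, this gives $G'=W_1+\int_0^1v_r\,dr$ with $\mathbb E\int_0^1v_r^2\,dr\le(k-\|a\|_0)\ell$. Fix an integer $T$ and a level $K$. For $t=1,\dots,T$, put $\xi_t=\sqrt T\,(W_{t/T}-W_{(t-1)/T})$. Let $D_1=0$, and for $t\ge2$ let $D_t$ be $\sqrt T\int_{(t-2)/T}^{(t-1)/T}v_r\,dr$ clipped to $[-K,K]$.

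Then $\xi_t\sim\gamma$ is independent of $(x,y,\xi_{<t},D_{\le t})$. By the Cauchy–Schwarz inequality, $\sum_t\mathbb ED_t^2\le(k-\|a\|_0)\ell$. The variable $G''=T^{-1/2}\sum_t(\xi_t+D_t)$ satisfies

$$\mathbb E\min(1,|G'-G''|)\le\sqrt{\rho/T}+\rho/K^2\le\varepsilon$$

for large fixed $T$ and $K$.

*Step 2: producing the drift by selection.* Apply Lemma 2 to a basis of $\mathcal V+\operatorname{span}(a)$. Put $m_t=\lfloor\mathbb ED_t^2/\ell\rfloor+1$, so that $\sum_tm_t\le k-\|a\|_0+T$. Split the columns of $Z$ into disjoint blocks of size $B=\lfloor|J|/(k+T)\rfloor$.

We build vectors $\mathbf D_t,\boldsymbol\xi_t\in\mathbb R^n$ in turn. At stage $t$, draw the entries of $\mathbf D_t$ independently, row by row, from the conditional law of $D_t$ given $(y,x^\top a,\xi_{<t},D_{<t})$. Let $f$ be the unit vector along $\mathbf D_t$, chosen arbitrarily if $\mathbf D_t=0$. In each of $m_t$ unused blocks, select the column with the largest inner product with $f$. Let $c_t$ equal $m_t^{-1/2}$ at the selected indices and zero elsewhere.

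Let $\boldsymbol\xi_t$ be the component of $Zc_t$ orthogonal to $f$, plus an independent standard normal multiple of $f$. By Lemma 3, $\boldsymbol\xi_t\sim\mathcal N(0,I_n)$ independently of the past, and

$$Zc_t=\boldsymbol\xi_t+\big(\sqrt{nm_t\ell}+o_p(\sqrt n)\big)f .$$

By induction, the rows are independent copies of $(y,x^\top a,(\xi_t,D_t)_t)$. As $D_t$ is bounded, $\|\mathbf D_t\|_2^2/n=\mathbb ED_t^2+o_p(1)=m_t\ell+o_p(1)$. Therefore $\|Zc_t-\boldsymbol\xi_t-\mathbf D_t\|_2=o_p(\sqrt n)$.

*Step 3: the direction.* Let $c=T^{-1/2}\sum_tc_t\in H_J$, so that $\|c\|_2=1$. Since $c$ is independent of $X'$ and $\|\Gamma\|_F^2\le\delta$, we have $\|Xc-Zc\|_2=o_p(\sqrt n)$. Put $\phi_0=a+\tau c$. By the law of large numbers, $\hat P_{\phi_0}$ is within $o_p(1)$ of $\mathcal L(y,x^\top a+\tau G'')$.

Next, $\|c\|_\Sigma=1+o(1)$, and the projection of $c$ on $\mathcal V+\operatorname{span}(a)$ has norm $\|\Gamma^\top c\|_2=o(1)$. So $\|\phi_0\|_\Sigma=1+o(1)$, and $P_{\phi_0}$ is within $o(1)$ of $\mathcal L(y,x^\top a+\tau G)$.

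Finally, $\phi_0$ has at most $k+T$ nonzero entries. Keep the $k$ largest. The deleted part has squared $\Sigma$-norm $O(\kappa T/k)=o(1)$. By (A.4), deleting it and normalizing changes both laws by $o(1)$. $\square$

### A.3 Proof of Theorem 2

By scaling, take $\sigma=1$. Use the cores of Lemma 1 for $\mathcal V=\operatorname{span}(\beta)$. Put

$$\alpha_S=\sigma_S^2-1,\qquad\bar\alpha_S=\alpha_S/\sigma_S^2,\qquad r_S=Y-X\Pi_S\beta,\qquad t_S=\log\frac{\|r_S\|_2^2}{\mathrm{RSS}_S}\ge0 .$$

Let $\omega_S=\omega(\{x^\top v:v\in H_S\})$, with $\omega_\emptyset=0$.

#### A.3.1 Lemmas

**Lemma 4** *W.h.p., for all $|S|\le k$, with $A=A(S)$:*

*(a) $t_S+\omega_S^2/4\le|S\setminus A|\,\ell+o(\rho)$;*

*(b) $\log(\|r_S\|_2^2/\|U\|_2^2)$ and $\log\sigma_A^2$ both equal $\log\sigma_S^2+o(1)(\rho+\bar\alpha_S)$;*

*(c) $|\langle X\Pi_A\beta,r_S\rangle|\le o(\sqrt\rho)\,n\,\sigma_S\|\beta\|_\Sigma$ and $\|(\Pi_S-\Pi_A)\beta\|_\Sigma\le\Lambda^{-1/2}\|\beta\|_\Sigma$.*

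*Proof.* (a) Let $m=|S|\ge1$. The vector $r_S$ is isotropic Gaussian and independent of $X_S$. Hence $e^{-t_S}$ has the $\mathrm{Beta}(\frac{n-m}2,\frac m2)$ law and is independent of $\omega_S$.

Let $\theta=(1-\Lambda^{-1/2})n/2$. Since $k=O(n/\Lambda)$, we have $\frac{n-m}{2}-\theta\ge n/(4\sqrt\Lambda)\ge1$ for large $n$. The digamma function $\Psi$ satisfies $\log(z/2)\le\Psi(z)\le\log z$ for $z\ge1$. Therefore

$$\log\mathbb Ee^{\theta t_S}=\int_0^{m/2}\Big[\Psi\big(\tfrac{n-m}2+z\big)-\Psi\big(\tfrac{n-m}2-\theta+z\big)\Big]dz\le\frac k2\log(8\sqrt\Lambda).$$

By (A.1), $\mathbb Ee^{n\omega_S^2/8}\le3e^{k/4}$. Together with (A.3), these bounds give

$$\mathbb E\sum_{|S|\le k}\exp\big\{\theta(t_S+\omega_S^2/4)-|S\setminus A(S)|\Lambda\big\}\le e^{o(k\Lambda)} .$$

By Markov's inequality, w.h.p. every exponent is at most $o(k\Lambda)$. Dividing by $\theta$ proves (a).

(b) Put $h=\beta-\Pi_A\beta$ and $w=(\Pi_S-\Pi_A)\beta$. Since $h\in\mathcal V+H_A$, Lemma 1 gives

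$$\|w\|_\Sigma^2=\langle w,h\rangle_\Sigma\le\Lambda^{-1/2}\|w\|_\Sigma\|h\|_\Sigma .$$

Thus $\alpha_A-\alpha_S=\|w\|_\Sigma^2\le\alpha_A/\Lambda$. This proves the claim on $\sigma_A^2$ and the second claim in (c).

Apply (A.2) to the span of the noise, $x^\top h$ and $x^\top\Pi_A\beta$. These spaces are indexed by the cores, so their distortion is $o(\sqrt\rho)$. After adding $x^\top w$ they are indexed by $S$, and the distortion is $O(\sqrt\rho)$. As $r_S=U+Xh-Xw$ and $\|w\|_\Sigma^2=o(1)\alpha_S$,

$$\big(\|r_S\|_2^2-\|U\|_2^2\big)/n=\alpha_S+o(1)\big(\alpha_S+\sqrt{\rho\alpha_S}\big).$$

Since $\|U\|_2^2/n=1+o(1)$, we obtain $\|r_S\|_2^2/\|U\|_2^2=\sigma_S^2+o(1)(\rho+\alpha_S)$. This gives (b).

(c) The variable $x^\top\Pi_A\beta$ is uncorrelated with the noise, $x^\top h$ and $x^\top w$. The same distortion bounds give

$$|\langle X\Pi_A\beta,r_S\rangle|/n\le\|\beta\|_\Sigma\big(o(\sqrt\rho)\sigma_A+O(\sqrt\rho)\|w\|_\Sigma\big)=o(\sqrt\rho)\,\sigma_S\|\beta\|_\Sigma .\qquad\square$$

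**Lemma 5** $\ \log(\mathrm{RSS}_{\hat S}/\|U\|_2^2)\le F_*-\rho+o_p(\Delta)$.

*Proof.* Let $j$ minimize $F$. Let $A$ be a set of size at most $j$ with $\sigma_A=\sigma_j$, and put $m=k-j$. From $F(j)\le F(k)$ we get $\sigma_A^2\le\sigma_k^2e^\rho$, and hence $\bar\alpha_A\le\Delta$.

Apply Lemma 2 with $g$ the standardized version of $x^\top(\beta-\Pi_A\beta)$, omitting $g$ if this variable is zero. Then $Z$, $X'$ and $(g^{(n)},r_A)$ are independent. Split the columns of $Z$ into blocks of size $\lfloor|J|/k\rfloor$.

Put $R_0=r_A$. For $t=1,\dots,m$, let $Z_t$ be the column of block $t$ with the largest inner product with $R_{t-1}$, and set

$$c_t=\sqrt{2\Lambda}\,\|R_{t-1}\|_2/n,\qquad R_t=R_{t-1}-c_tZ_t .$$

By Lemma 3, the ratio $Q_t=\|R_t\|_2^2/\|R_{t-1}\|_2^2$ has the law of

$$1-\frac{2\sqrt{2\Lambda}\,M}{n}+\ell\,\frac{M^2+\chi_{n-1}^2}{n}.$$

As $\ell\to0$, we have $\mathbb E|Q_t-1+\ell|=o(\ell)$, so $\sum_t|Q_t-1+\ell|=o_p(\rho)$. Using $\log Q\le Q-1$, we get

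$$\|R_t\|_2^2\le\|r_A\|_2^2\,e^{-t\ell+o_p(\rho)}\quad\text{uniformly in }t\le m.$$

Let $c$ carry the coefficients $c_t$ at the selected indices. Then $\|c\|_2^2=O_p(\rho\sigma_A^2)$. The vector $b=\Pi_A\beta+c/\sqrt{1-\delta}$ is $k$-sparse, and

$$Y-Xb=R_m-E/\sqrt{1-\delta},\qquad E=(\Gamma^\top c)\,g^{(n)}+X'c .$$

Both $c$ and $R_m$ are functions of $(r_A,Z)$. Hence $\|E\|_2^2=O_p(\delta n\rho\sigma_A^2)$ and $\langle R_m,X'c\rangle=O_p(\sqrt{\delta n\rho}\,\sigma_A^2)$.

Moreover, $g^{(n)}$ equals $\sqrt{\bar\alpha_A}\,r_A/\sigma_A$ plus a Gaussian vector that is independent of $(r_A,Z)$ and has covariance at most $I$. So

$$(\Gamma^\top c)\langle R_m,g^{(n)}\rangle=O_p\big(\sqrt{\delta\rho}\,(n\sqrt{\bar\alpha_A}+\sqrt n)\,\sigma_A^2\big).$$

All three error terms are $o_p(n\Delta\sigma_A^2)$. Since $\|r_A\|_2^2=n\sigma_A^2(1+o_p(1))$, it follows that $\mathrm{RSS}_{\hat S}\le\|r_A\|_2^2(e^{-m\ell}+o_p(\Delta))$. We conclude with Lemma 4(b) and the identity $\log\sigma_A^2-m\ell=F_*-\rho$. $\square$

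#### A.3.2 Proof of Theorem 2

Let $S=\hat S$, $A=A(S)$ and $\hat\jmath=|A|$. Lemmas 4 and 5, with $F_*-\rho\le\log\sigma_k^2$, give

$$\bar\alpha_S-(1-\sigma_k^{-2})\le\log(\sigma_S^2/\sigma_k^2)\le O_p(\Delta)+o(1)\,\bar\alpha_S .$$

Hence $\bar\alpha_S=O_p(\Delta)$. By Lemma 4(b),

$$\log(\mathrm{RSS}_S/\|U\|_2^2)=\log\sigma_A^2-t_S+o_p(\Delta).$$

Inserting this in Lemma 5 and rearranging, we obtain

$$\log\frac{\sigma_A^2}{\sigma_{\hat\jmath}^2}+\big[F(\hat\jmath)-F_*\big]+\Big[(k-\hat\jmath)\ell-t_S-\frac{\omega_S^2}4\Big]+\frac{\omega_S^2}4\le o_p(\Delta).$$

The third term is at least $-o(\rho)$ by Lemma 4(a), and the other three are nonnegative. So each term is $o_p(\Delta)$. In particular,

$$t_S=(k-\hat\jmath)\ell+o_p(\Delta),\qquad\omega_S=o_p(1).$$

This proves (4.1) and (4.2).

Let $\hat h=\hat\beta-\Pi_S\beta\in H_S$. The vector $X\hat h$ is the projection of $r_S$ on the columns of $X_S$, so $\|X\hat h\|_2^2=\|r_S\|_2^2(1-e^{-t_S})$. Since $\omega_S=o_p(1)$,

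$$\|\hat h\|_\Sigma^2=(1+o_p(1))\,\sigma_S^2\,(1-e^{-t_S}).\tag{A.5}$$

Now $1+\|\hat\beta-\beta\|_\Sigma^2=\sigma_S^2+\|\hat h\|_\Sigma^2$, and $t_S\le2\rho$ w.h.p. This gives (4.3).

Finally,

$$\langle\hat h,\beta\rangle_\Sigma=\langle\hat h,\Pi_A\beta\rangle_\Sigma+\langle\hat h,(\Pi_S-\Pi_A)\beta\rangle_\Sigma .$$

The first term differs from $\langle X\hat h,X\Pi_A\beta\rangle/n=\langle r_S,X\Pi_A\beta\rangle/n$ by $o_p(1)\|\hat h\|_\Sigma\|\beta\|_\Sigma$. Since $\|\hat h\|_\Sigma=O_p(\sqrt\rho)\,\sigma_S$, Lemma 4(c) gives (4.4). $\square$

### A.4 Proofs of the corollaries

*Corollary 1.* Since $x^\top a+\tau G\sim\gamma$, data processing gives $\mathrm{KL}(\mathcal L(x^\top a+\tau G')\|\gamma)\le\mathcal I(G')\le\rho/2$. Every law in this ball is reached with $a=0$. This proves (i).

For (ii), Theorem 1 reduces the problem to minimizing $\mathbb E\psi(y,x^\top a+\tau G')$ under (3.1). For fixed $a$, this is a convex problem in the conditional law of $G'$. If $\|a\|_0<k$, the choice $G'=G$ is strictly feasible. Lagrange duality with multiplier $1/\theta$ and the Gibbs variational formula then give the stated supremum. If $\|a\|_0=k$, both sides equal $\mathbb E\psi(y,x^\top a+\tau G)$. $\square$

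*Corollary 2.* Scale so that $\mathbb Ey^2=1$. Since $1-\hat\lambda=\mathrm{RSS}_{\hat S}/\|Y\|_2^2$, the first identity follows from (4.1) and (4.2). By (4.1), (4.3) and (4.4), we have $\langle\hat\beta,\beta\rangle_\Sigma=\lambda_{\hat\jmath}+o_p(1)$ and $\|\hat\beta\|_\Sigma^2=\hat\lambda+o_p(1)$. The second identity follows from $\lambda(\hat\phi)\|\hat\beta\|_\Sigma^2=\langle\hat\beta,\beta\rangle_\Sigma^2$.

For a vector response, take $\operatorname{Cov}(y)=I_q$. For a unit vector $c$, let $D(c)$ be the distance from $Yc$ to $\{Xb:\|b\|_0\le k\}$. Let $\sigma_j(c)$ refer to the response $c^\top y$. Then

$$1-\hat\lambda=\min_c\frac{D(c)^2}{\|Yc\|_2^2},\qquad1-\lambda_j=\min_c\sigma_j^2(c).$$

The scalar case gives $D(c)/\sqrt n=\min_j\sigma_j(c)e^{-(k-j)\ell/2}+o_p(1)$ for each $c$. Both functions of $c$ are 2-Lipschitz w.h.p., so a finite net makes the convergence uniform. $\square$

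*Corollary 3.* Take $\sigma=1$. Since $F_*\le F(s)=s\ell$, we have $\sigma_{\hat\jmath}^2\le e^{(s-\hat\jmath)\ell}(1+o_p(\rho))$. The bound then follows from (4.3).

For equality, let $\beta$ have $s$ equal entries with $1+\|\beta\|_2^2=e^{(1-c)s\ell}$, where $c\in(0,1)$. Concavity of the logarithm gives $F(j)-F(0)\ge cj\ell$ for all $j$. So $\hat\jmath=o_p(k)$, and the loss is $e^{(1-c)s\ell}(2-e^{-\rho})-1+o_p(\rho)$. Now let $c\to0$ slowly enough. $\square$

### A.5 Proof of Theorem 3

Take $\sigma=1$. Let $j_0=j(1-\varepsilon)$, $j_1=j(1+\varepsilon)$ and $j_2=j(1+2\varepsilon)$. Since $F_*\le\rho/2$, each $j_i$ is at most $k$, and $\log\sigma_{j_i}^2\le\rho$.

#### A.5.1 Upper bound

Let $S=\check S$, $A=A(S)$, $a=|A|$ and $m=|S\setminus A|$. Compare $S$ with a best population subset of size $j_1$, using Lemma 4. Since $\bar\alpha_S\le\log\sigma_S^2$, the comparison first gives $\log\sigma_S^2=O(\rho)$. It then gives, w.h.p.,

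$$\log\sigma_A^2+(1+\varepsilon)a\ell+\varepsilon m\ell\le F_{1+\varepsilon}(j_1)+o(\rho)\le F_{1+\varepsilon}(j_2)+o(\rho).\tag{A.6}$$

The left side is at least $F_{1+\varepsilon}(j_1)+\varepsilon m\ell$, so $m=o(k)$. Lemma 4(a) now gives $t_S+\omega_S^2=o(\rho)$. As in (A.5), $\|\check\beta-\Pi_S\beta\|_\Sigma^2=o(\rho)$.

By (A.6) and the definition of $j_2$,

$$F_{1+2\varepsilon}(j_2)\le F_{1+2\varepsilon}(a)\le F_{1+\varepsilon}(j_2)+\varepsilon a\ell+o(\rho).$$

Thus $j_2\le a+o(k)$. Returning to (A.6), we get $\log\sigma_S^2\le\log\sigma_A^2\le\log\sigma_{j_2}^2+o(\rho)$. This proves (i).

#### A.5.2 Lower bound

*Step 1: reduction.* Reveal the $j_0$ largest coefficients and subtract their contribution from $Y$. There remain $N\ge p/2$ covariates and a coefficient vector $b$ with $\|b\|_2^2=R:=R(1-\varepsilon)=O(\rho)$. From now on, $X$, $Y$, $r_A$ and $\mathrm{RSS}_A$ refer to this reduced model.

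By equivariance, the law of the loss is unchanged if $b$ is drawn uniformly from its orbit under signed permutations. We use this prior. The minimality of $j_0$ implies that, for every set $A$,

$$\log\frac{1+R}{1+R-\|b_A\|_2^2}\le(1-\varepsilon)|A|\ell .\tag{A.7}$$

In particular, $\max_ib_i^2\le(1+R)\ell$.

Let $\varphi_v$ be the $\mathcal N(0,vI_n)$ density, and put $L(b')=\varphi_1(Y-Xb')/\varphi_{1+R}(Y)$. Let $\bar L$ be the prior mean of $L$. The posterior has density $L/\bar L$ with respect to the prior. Since $\bar L$ is the likelihood ratio of the marginal law of the data, $\mathbb P(\bar L\le z)\le z$. Hence $\bar L\ge e^{-k\sqrt\Lambda}$ w.h.p.

Let $T(b)=\{i:b_i^2>\ell/\sqrt\Lambda\}$ and $T=T(b)$. Then $|T|=O(k\sqrt\Lambda)$. For $b'$ in the orbit, put

$$A=T\cap T(b'),\qquad\vartheta=\sum_{i\notin A}b_ib_i' .$$

Fix $c>0$, and then fix $0<c'\le\varepsilon c/10$ with $c'\rho\le1/2$. We show that the posterior concentrates on $\{|\vartheta|\le c'\rho,\ |A|\le ck\}$. Steps 2 and 3 are conditional on $b$.

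*Step 2: large $|\vartheta|$.* Put $\theta=2n/c'$. Let $h_{ij}=\cosh(\theta b_ib_j)-1$, except that $h_{ij}=0$ when $i,j\in T$. Outside this exception, $\theta|b_ib_j|=O(\Lambda^{3/4})$. Hence

$$\sum_{i,j}h_{ij}\le\theta^2R^2e^{o(\Lambda)}\le k^2e^{o(\Lambda)}.$$

Average first over the signs and then over the permutation $\pi$ that defines $b'$. Expanding the product and using $N(N-1)\cdots(N-m+1)\ge(N/e)^m$, we get

$$\mathbb E_{b'}e^{\pm\theta\vartheta}=\mathbb E_\pi\prod_i(1+h_{i\pi(i)})\le\exp\Big(\frac eN\sum_{i,j}h_{ij}\Big)=e^{o(k)} .$$

So $\{|\vartheta|>c'\rho\}$ has prior mass at most $2e^{-2n\rho+o(k)}$.

Consider the reference law under which $Y\sim\varphi_{1+R}$ is independent of $X$. Under it, a Gaussian integral gives $\mathbb EL(b')^2=(1+R)^n$. By the Cauchy–Schwarz inequality, $\mathbb E[L(b')\mid b]\le(1+R)^n\le e^{n\rho}$. The prior integral of $L$ over $\{|\vartheta|>c'\rho\}$ therefore has mean at most $e^{-k\Lambda}$ for large $n$.

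*Step 3: large $|A|$.* There are $e^{o(k\Lambda)}$ sets $A\subset T$. By (A.2), uniformly over them,

$$\|Y\|_2^2-\|r_A\|_2^2=\|Xb_A\|_2^2+2\langle Xb_A,r_A\rangle=n\|b_A\|_2^2+o_p(n\rho).$$

Also $\|r_A\|_2^2-\mathrm{RSS}_A$ is a bounded multiple of a $\chi^2_{|A|}$ variable. Its maximum over $A\subset T$ is $O_p(|T|+1)=o_p(n\rho)$. Thus, uniformly,

$$\mathrm{RSS}_A/\|Y\|_2^2=1-\|b_A\|_2^2/(1+R)+o_p(\rho).$$

With $\nu=\|Y\|_2^2/(n(1+R))$, we also have

$$\log\frac{(2\pi e\|Y\|_2^2/n)^{-n/2}}{\varphi_{1+R}(Y)}=\frac n2(\nu-1-\log\nu)=O_p(1).$$

By (A.7), the events

$$\mathcal E_A=\Big\{\frac{(2\pi e\,\mathrm{RSS}_A/n)^{-n/2}}{\varphi_{1+R}(Y)}\le e^{(1-\varepsilon)|A|\Lambda+c'k\Lambda}\Big\}$$

therefore hold simultaneously for all $A\subset T$, w.h.p. Each $\mathcal E_A$ depends only on $(X_A,Y)$.

Fix $b'$ with $|\vartheta|\le c'\rho$, and let $A$ be its associated set. Given $(X_A,Y)$, the vector $X_{A^c}b'_{A^c}$ has law $\mathcal N(\eta r_A,vI_n)$ for some $v\ge0$, where $\eta=\vartheta/(1+\|b_{A^c}\|_2^2)$. The vector $E=Y-X_Ab'_A-\eta r_A$ equals $(1-\eta)Y$ plus an element of the column space of $X_A$. So $\|E\|_2^2\ge(1-\eta)^2\mathrm{RSS}_A$. Maximizing over the variance gives

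$$\mathbb E\big[\varphi_1(Y-Xb')\mid X_A,Y\big]=\varphi_{1+v}(E)\le(1-\eta)^{-n}(2\pi e\,\mathrm{RSS}_A/n)^{-n/2}.$$

Since $|\eta|\le c'\rho\le1/2$, we have $(1-\eta)^{-n}\le e^{4c'k\Lambda}$. Therefore

$$\mathbb E\big[L(b')\mathbf 1_{\mathcal E_A}\mid b\big]\le e^{(1-\varepsilon)|A|\Lambda+5c'k\Lambda}.$$

The prior probability that $T(b')\supset A$ is at most $(|T|/N)^{|A|}\le e^{-(1-o(1))|A|\Lambda}$. Sum over the sets $A\subset T$ with $|A|>ck$. The prior integral of $L\mathbf 1_{\mathcal E_A}$ over $\{|\vartheta|\le c'\rho,\ |A|>ck\}$ then has mean at most $e^{-\varepsilon ck\Lambda/3}$ for large $n$.

*Step 4: conclusion.* Combine Steps 2 and 3 with Markov's inequality and the lower bound on $\bar L$. A posterior draw $b'$ then satisfies, w.h.p.,

$$|\langle b,b'\rangle|\le c'\rho+(1+R)c\rho .$$

The constant $c$ is arbitrary, and $|\langle b,b'\rangle|\le R=O(\rho)$ always. Hence $\mathbb E\langle b,b'\rangle^2=o(\rho^2)$.

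Let $M$ be the posterior mean of $bb^\top$, so that $\mathbb E\|M\|_F^2=\mathbb E\langle b,b'\rangle^2$. Let $\tilde v$ be a unit vector along the restriction of $\tilde\beta$ to the $N$ remaining coordinates. The revealed covariates are independent of the reduced model, so

$$\mathbb E\langle\tilde v,b\rangle^2=\mathbb E\,\tilde v^\top M\tilde v\le\mathbb E\|M\|_F=o(\rho).$$

Finally, $\|\tilde\beta-\beta\|_2^2\ge R-\langle\tilde v,b\rangle^2$, which proves (ii). $\square$

### A.6 Proof of Theorem 4

Let $\beta'$ be the least squares estimator over the sets of size $k$ that contain $\operatorname{supp}w$. The minimizers are almost surely unique, so $\beta'=\hat\beta$ w.h.p.

Write $\beta'-\beta=aw+h$ with $h$ orthogonal to $w$, so that $a=\langle w,\beta'-\beta\rangle_\Sigma$. The matrix $X^\circ=X-Xww^\top\Sigma$ is independent of $Xw$, and $Xh=X^\circ h$. Let $P$ be the projector onto the orthogonal complement of $Xw$ in $\mathbb R^n$.

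The feasible set is invariant under adding multiples of $w$. Hence $h$ minimizes $\|P(U-X^\circ h)\|_2$ over a deterministic set, and

$$a=\langle Xw,\ U-X^\circ h\rangle/\|Xw\|_2^2 .$$

Given $Xw$, the components of $(U,X^\circ)$ along $Xw$ are independent of $(PU,PX^\circ)$, and hence of $h$. Thus

$$\frac{a\,\|Xw\|_2}{\sqrt{\sigma^2+\|h\|_\Sigma^2}}\sim\mathcal N(0,1).$$

We have $\|Xw\|_2^2/n\to1$ in probability, so $a^2$ is negligible relative to $\sigma^2+\|h\|_\Sigma^2$. By (4.2) and (4.3),

$$\sigma^2+\|h\|_\Sigma^2=(1+o_p(1))\,\hat\sigma^2\big(2e^{(k-\hat\jmath)\ell}-1\big).$$

Slutsky's lemma completes the proof. $\square$

## References

M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory*, 58, 2012.

D. Bertsimas, A. King, and R. Mazumder. Best subset selection via a modern optimization lens. *Ann. Statist.*, 44, 2016.

P. Bickel, G. Kur, and B. Nadler. Projection pursuit in high dimensions. *Proc. Natl. Acad. Sci. USA*, 115, 2018.

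M. Celentano, A. Montanari, and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.*, 51, 2023.

J. Chen and Z. Chen. Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*, 95, 2008.

P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 12, 1984.

J. Fan, Q.-M. Shao, and W.-X. Zhou. Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Ann. Statist.*, 46, 2018.

H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer, 1985.

D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.*, 50, 2022.

Y. Guo, S. Ghosh, H. Weng, and A. Maleki. A note on the minimax risk of sparse linear regression. arXiv:2405.05344, 2024.

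T. Hastie, R. Tibshirani, and R. Tibshirani. Best subset, forward stepwise or lasso? Analysis and recommendations based on extensive comparisons. *Statist. Sci.*, 35, 2020.

D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 41, 1982.

J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.*, 49, 2013.

C. Luneau, J. Barbier, and N. Macris. Information theoretic limits of learning a sparse rule. arXiv:2006.11313, 2020.

A. Marcus, D. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182, 2015.

A. Montanari and K. Zhou. High-dimensional projection pursuit: Outer bounds and applications to interpolation in neural networks. In *Conference on Learning Theory*, 2022.

A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? Preprint, 2024.

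E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun, and I. Zadik. Sharp thresholds in inference of planted subgraphs. In *Conference on Learning Theory*, 2023.

S. Rangan, A. Fletcher, and V. Goyal. Asymptotic analysis of MAP estimation via the replica method and applications to compressed sensing. *IEEE Trans. Inform. Theory*, 58, 2012.

G. Raskutti, M. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory*, 57, 2011.

G. Reeves, J. Xu, and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046, 2019.

M. Sauvenier and S. Van Bellegem. Direction identification and minimax estimation by generalized eigenvalue problem in high dimensional sparse regression. LIDAM Discussion Paper CORE 2023/05, 2023.

R. Venkataramanan, T. Sarkar, and S. Tatikonda. Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Trans. Inform. Theory*, 60, 2014.

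R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press, 2012.
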